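# Online Learning Determines the Exponent of Deterministic Acceleration on Every Bounded Non-Compact Convex Set

Claude

*Autonomous unpublished manuscript*

## Abstract

Accelerated methods can be built by querying gradients at averages of the predictions of an online learner. We prove a converse: what is hard to learn online is hard to optimize deterministically. For every bounded closed convex set in every Banach space, the sequential fat-shattering dimension lower-bounds the number of exact first-order queries that a deterministic method needs, up to factors subpolynomial in that dimension and the inverse accuracy. The set and the norm need not be related in any way. If the set is not compact and its dimension at scale $\delta$ has growth exponent $\alpha$ in $1/\delta$, we show that the optimal deterministic rate exponent for convex objectives with $\nu$-Hölder gradients is exactly $\nu+(1+\nu)/\alpha$. Iterate averaging attains it. Consequently, on every such set, the exponent for smooth objectives is one plus twice the exponent for Lipschitz objectives.

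## 1. Introduction

We study the number of first-order queries needed to solve

$$\text{minimize } f(x) \text{ over } x\in\mathcal X, \tag{1}$$

where $\mathcal X$ is a bounded convex set and $f$ is convex and either Lipschitz or smooth with respect to a given norm. Building on Cutkosky (2019), Joulani et al. (2020) derived accelerated rates for (1) from two ingredients: an optimistic online learner, and gradient queries at the running average of its predictions. They left open how far this approach reaches.

There is reason to suspect that online learning is the harder problem. An online adversary may contradict its earlier answers. An optimization oracle may not, because every new tangent plane must stay below all the function values already reported. Classical lower bounds achieve this consistency through orthogonal projections or coordinate sign changes. A general convex set in a general norm offers neither.

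We show that consistency costs only a subpolynomial factor, whatever the geometry. With a matching averaging scheme, this determines the optimal deterministic exponent for (1) on every bounded closed convex set that is not compact.

### 1.1. Contributions and Related Work

Let $\operatorname{fat}(\delta)$ be the sequential fat-shattering dimension of $\mathcal X$ at scale $\delta$, defined in Section 2.

- **A lower bound for every set and norm (Theorem 3).** Let $N\le\operatorname{fat}(\delta)$. Up to factors $(N/\delta)^{o(1)}$, a deterministic method needs $N$ queries to reach error $\delta^{1+\nu}/N^\nu$. The oracle is exact, and queries may lie outside $\mathcal X$.
- **Acceleration from a mistake bound (Theorem 2).** A learner that makes fewer than $m$ mistakes at margin $\delta$ yields error $O(\delta^{1+\nu}/m^\nu)$ after $m$ queries, up to a logarithmic factor. All queries lie in $\mathcal X$.
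- **The optimal exponents (Theorem 8).** If $\mathcal X$ is not compact and $\operatorname{fat}(\delta)$ has growth exponent $\alpha$, then the optimal deterministic exponent is $\nu+(1+\nu)/\alpha$.

Table 1 lists the closest work. Srebro et al. (2011) showed that mirror descent is nearly optimal for *online* learning in general symmetric geometries. Sridharan (2012) raised the question of how offline oracle complexity relates to such learning-theoretic quantities. Bullins et al. (2026) made progress on it. They obtain upper bounds for Lipschitz optimization from an online game, whose value they bound from both sides through the sequential fat-shattering dimension. Our Lemma 1 is in the spirit of their upper bound. Theorem 3 instead bounds the optimization problem itself from below.

| | Set and norm | Bounds for optimization |
|---|---|---|
| Guzmán and Nemirovski (2015) | $\ell_p$ and Schatten balls, own norm | lower |
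| d'Aspremont et al. (2018) | symmetric body, own norm | upper; lower for $\ell_p$ |
| Joulani et al. (2020) | given strongly convex regularizer | upper |
| Loginov et al. (2026) | $\ell_p$ balls, mismatched norms | upper and lower |
| Bullins et al. (2026) | general, with a minimax property | upper (Lipschitz) |
| This paper | any | lower; exponent tight if non-compact |

*Table 1. Our results concern deterministic methods with exact oracles.*

The lower bound has two main ingredients. Lemma 5 finds informative functionals that are nearly constant on a few groups of previously used reference points. Lemma 6 shows that a Markov martingale with few states has a short path once a few directions are discounted at each step. The last step, from consistent affine functions to smooth ones, uses the smoothing of Guzmán and Nemirovski (2015). Other borrowed ideas are credited where they appear.

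**Notation.** $E$ is a real Banach space and $\mathbb B$ is the unit ball of its dual. The set $\mathcal X\subset E$ is nonempty, closed and convex, and is scaled to have diameter at most $1$. A *cut* is an affine function on $E$ whose linear part lies in $\mathbb B$. We write $\operatorname{absconv}H$ for the convex hull of $H\cup(-H)$. Unless stated otherwise, constants in $O(\cdot)$ are absolute.

## 2. Preliminaries

**Objectives and methods.** For $\nu\in(0,1]$, let $\mathcal F_\nu$ be the class of convex differentiable $f:E\to\mathbb R$ with $\|f'(x)-f'(y)\|_*\le\|x-y\|^\nu$. Let $\mathcal F_0$ be the class of convex 1-Lipschitz functions, for which $f'$ denotes a subgradient. In all cases,

$$f(y)\le f(z)+\langle f'(z),y-z\rangle+2\|y-z\|^{1+\nu}. \tag{2}$$

A method adaptively queries points $z\in E$, receives $(f(z),f'(z))$, and outputs a point of $\mathcal X$. We write $\operatorname{Err}_\nu(T)$ for the infimum, over deterministic methods with $T$ queries, of the worst-case error $f(\text{output})-\inf_{\mathcal X}f$ on $\mathcal F_\nu$. Only queries are counted.

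**Sequential fat-shattering** (Rakhlin et al., 2015). Consider a complete binary tree whose internal nodes carry pairs $(g,s)\in\mathbb B\times\mathbb R$ and whose leaves carry points of a set $V$. It is *$\delta$-shattered* if, at each node, $g\le s$ on the leaves of the left subtree and $g\ge s+\delta$ on those of the right subtree. Let $\operatorname{fat}(\delta;V)$ be the supremum of the depths of such trees, with $\operatorname{fat}(\delta;\emptyset)=-1$, and let $\operatorname{fat}(\delta)=\operatorname{fat}(\delta;\mathcal X)$. If $0\le\operatorname{fat}(\delta;V)<\infty$, then

$$\min\{\operatorname{fat}(\delta;V\cap\{g\le s\}),\ \operatorname{fat}(\delta;V\cap\{g\ge s+\delta\})\}<\operatorname{fat}(\delta;V). \tag{3}$$

**Learning from cuts.** In each round a learner predicts $x\in\mathcal X$ and receives a cut $c$ with $c(x)\ge\delta$. A *solution* of a list of cuts is a point of $\mathcal X$ at which all of them are nonpositive. The mistake bound $M(\delta)$ is the least $M$ for which some learner guarantees that the first $M+1$ cuts have no solution. Note that $M(2)=0$.

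## 3. Acceleration with Mistake-Bounded Learners

The following bound is proved in Appendix A.

**Lemma 1.** *Suppose that $\operatorname{fat}(r)<\infty$ for all $r>0$. Then $M(\delta)<T$ for every positive integer $T$ with*

$$\delta T>4\sum_r r\,\big(\operatorname{fat}(r)\log_2(2T+1)+2\big),$$

*where $r$ ranges over $\{\delta/2,\delta,2\delta,\dots\}\cap(0,1]$.*

We use the learner's prediction as an optimistic guess of the next iterate. If a correction of size $\delta$ suffices, the corrected point enters the average. Otherwise the learner has made a mistake. The target level plays the same role as in the bundle-level methods of Lan (2015).

**Algorithm 1: Averaging with a mistake-bounded learner.** The inputs are a level $\lambda$, a margin $\delta$ and an integer $m$. Start a fresh learner, set $k=1$, and take any $\bar x_0\in\mathcal X$. Repeat the following until $m$ averaging steps or $m$ mistakes have occurred.

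1. Let $\tilde x$ be the learner's current prediction and let $\tau_k=2/(k+1)$.
2. Query $z=(1-\tau_k)\bar x_{k-1}+\tau_k\tilde x$, and set $Q=\{x\in\mathcal X:f(z)+\langle f'(z),x-z\rangle\le\lambda\}$.
3. If some $x_k\in Q$ has $\|x_k-\tilde x\|\le\delta$, set $\bar x_k=(1-\tau_k)\bar x_{k-1}+\tau_kx_k$ and increase $k$.
4. Otherwise, send the learner a cut $c$ with $c(\tilde x)\ge\delta$ and $c\le0$ on $Q$. Such a cut exists by separation.

**Theorem 2.** *Let $\nu\in[0,1]$ and $\delta\in(0,2]$, and let $m>M(\delta)$ be an integer. If $T\ge1+2m\lceil\log_2(2+m/\delta^2)\rceil$, then*

$$\operatorname{Err}_\nu(T)\le16\,\delta^{1+\nu}/m^\nu .$$

*This bound is achieved with queries in $\mathcal X$.*

*Proof.* In an averaging step, $\bar x_k-z=\tau_k(x_k-\tilde x)$. By (2) and convexity,

$$f(\bar x_k)-\lambda\le(1-\tau_k)(f(\bar x_{k-1})-\lambda)+2(\tau_k\delta)^{1+\nu}.$$

Multiplying by $k(k+1)/2$ and summing gives $f(\bar x_m)\le\lambda+\varepsilon$, where $\varepsilon=8\delta^{1+\nu}/m^\nu$. If instead $m$ mistakes occur, the cuts have no solution. Every $Q$ contains $\{x\in\mathcal X:f(x)\le\lambda\}$, so in that case $\inf_{\mathcal X}f\ge\lambda$. One run uses at most $2m$ queries.

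Now make one initial query in $\mathcal X$, and let $\lambda_0$ be the infimum over $\mathcal X$ of the resulting linearization. Then $\lambda_0\le\inf_{\mathcal X}f$, and (2) provides a point of value at most $\lambda_0+2+\varepsilon$. Bisect $[\lambda_0,\lambda_0+2]$ with Algorithm 1 until the interval has length at most $\varepsilon$. This gives a point with error at most $2\varepsilon$. The query count follows from $2/\varepsilon\le m/\delta^2$. $\square$

## 4. Lower Bounds for Exact Oracles

Throughout this section, fix $\delta_0\in(0,1]$ and a positive integer $N_0\le\operatorname{fat}(\delta_0)$. For a sufficiently large absolute constant $\ell_0$, put

$$\ell=\max\{\ell_0,\log(N_0/\delta_0)\},\qquad A=\exp(\ell^{7/8}).$$

**Theorem 3.** *There is an absolute constant $c_0>0$ such that, for all $\nu\in[0,1]$ and all integers $T\ge1$ with $T+1\le N_0/A^5$,*

$$\operatorname{Err}_\nu(T)\ge c_0\,\frac{(\delta_0/A)^{1+\nu}}{(T\log(T+1))^{\nu}}.$$

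### 4.1. Consistent Cuts Suffice

**Proposition 4.** *Let $2\le T\le N_0/A^5$. One can answer adaptively chosen points $x_1,\dots,x_T\in E$ with cuts $c_1,\dots,c_T$ that have a solution $x^*\in\mathcal X$ and satisfy*

$$c_t(x_t)\ge\delta_0/A,\qquad c_t(x_j)\le c_j(x_j)\quad(j<t). \tag{4}$$

*Proof of Theorem 3.* Let $n=T+1$, $\sigma=\delta_0/A$ and $\chi=\sigma/(8n)$. Guzmán and Nemirovski (2015, Section 2 and Proposition 1) construct an infimal convolution $\mathcal S$ with the following properties. If $P$ is convex and 1-Lipschitz on $(\mathbb R^n,\|\cdot\|_\infty)$, then so is $\mathcal SP$, and $P-\chi\le\mathcal SP\le P$. The gradient of $\mathcal SP$ is Lipschitz with constant $L=O(\log n)/\chi$. Finally, $\mathcal SP(u)$ depends only on the values of $P$ within distance $\chi$ of $u$.

Let $P_t(u)=\max_{s\le t}(u_s-3s\chi)$. Pass the method's $t$-th query to Proposition 4, and answer it according to

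$$f_t(x)=\tfrac12L^{-\nu}\,\mathcal SP_t\big(c_1(x),\dots,c_n(x)\big).$$

This function depends only on $c_1,\dots,c_t$. Treat the method's output as $x_n$, and let $f=f_n$.

Since $\|f'(x)-f'(y)\|_*\le\frac12L^{-\nu}\min\{2,L\|x-y\|\}$ and $f$ is $\frac12L^{-\nu}$-Lipschitz, we have $f\in\mathcal F_\nu$. By (4), $P_n=P_t$ within distance $3\chi/2$ of $(c_s(x_t))_{s\le n}$. Hence $f=f_t$ near $x_t$, so all answers are correct for $f$. Finally, $f(x^*)\le0$, whereas

$$f(x_n)\ge\tfrac12L^{-\nu}(\sigma-3n\chi-\chi)\ge\tfrac14L^{-\nu}\sigma.\qquad\square$$

### 4.2. Three Lemmas

We track the remaining candidates for $x^*$ with finitely supported probability measures on $\mathcal X$, called *measures* below.

- A measure $\mu'$ has *cost* at most $n$ from $\mu$ if $\mu'\le e^n\mu$. Costs add along a sequence of measures.
- A functional $h$ *$\gamma$-splits* $\mu$ if, for some $s$, both $\{h\le s\}$ and $\{h\ge s+\gamma\}$ have mass at least $p:=1/(2N_0)$.
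- A measure $\mu$ is *$(n,\gamma)$-spread for $H$* if every measure of cost at most $n$ from $\mu$ is $\gamma$-split by some $h\in H$.

For finite $H\subset\mathbb B$, define the seminorm $|x|_H=\max_{h\in H}|h(x)|$, and write $\operatorname{dist}_H$ for its distance. If $\mu$ has mean $m$, then Markov's inequality gives

$$\mu\{x:g(x-m)\le s\}\ge s/2\qquad(g\in\mathbb B,\ 0<s\le1). \tag{5}$$

The first lemma makes the earlier means look close together, apart from a few directions, even when $\delta_0$ is much smaller than the diameter. It is proved in Appendix B.

**Lemma 5.** *Suppose that $N_0\ge A^5$, and let $W=\lceil A^3\rceil$. There are $\gamma\in(0,1]$ and $\Delta>0$ with*

$$\gamma\ge\delta_0e^{-2\ell^{2/3}},\qquad\Delta\le10Ae^{2\ell^{2/3}}\gamma,$$

*and a strategy that lasts at least $N_0/A^5$ rounds in the following interaction. In round $t$ it presents a measure $\pi_t$ with mean $m_t$, a finite class $H_t\subset\mathbb B$, and a set $S_t\subset\mathcal X$ such that:*

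*(a) $\pi_t$ is $(W,\gamma)$-spread for $H_t$;*

*(b) $m_1,\dots,m_{t-1}$ are within $\operatorname{dist}_{H_t}$-distance $\Delta$ of a linear subspace of dimension at most $\ell$;*

*(c) $\pi_t(S_t)\ge1-e^{-\ell^2}$.*

*An opponent replies with any measure supported in $S_t$ that has cost at most $W$ from $\pi_t$. All later measures are supported in the support of this reply.*

The second lemma is proved in Appendix C. Without the subspaces, its left-hand side can be of order $\sqrt n$.

**Lemma 6.** *Let $n\ge2$, and let $V_0,\dots,V_n$ be a Markov chain on at most $n$ states. Let $Z_k=z_k(V_k)$ be a martingale in the probability simplex of $\mathbb R^n$. There are linear subspaces $F_k(V_k)$ of dimension $O(\log^2n)$ such that*

$$\mathbb E\sum_{k<n}\operatorname{dist}_{\ell_1}\big(Z_{k+1}-Z_k,\ F_k(V_k)\big)\le\exp\big(O(\sqrt{\log n})\big).$$

The third lemma turns a spread measure into a cut that is almost flat on earlier queries.

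**Lemma 7.** *Let $\mu$ be $(n,\gamma)$-spread for a finite $H\subset\mathbb B$, with $\gamma$ as in Lemma 5. Let $x_1,\dots,x_t\in E$ with $t\le N_0$, let $F$ be a linear subspace of dimension at most $w$, and let $\eta\in(0,1)$. If $n\ge C(w+1)\ell^3/\eta^2$ for a suitable absolute constant $C$, then there are $g\in\mathbb B$ and a measure $\mu'$ of cost at most $n$ from $\mu$ such that*

$$g(x-x_t)\le-\gamma/8\ \text{ on }\operatorname{supp}\mu',\qquad g(x_j-x_t)\le\eta\operatorname{dist}_H(x_j-x_t,F)\quad(j<t).$$

*Proof.* First let $\mathcal A\ni x_t$ be an affine subspace of dimension at most $w+1$. Split the current measure repeatedly, conditioning on each side, to depth $d$. The $2^d$ resulting means are pairwise $\gamma$-separated in $|\cdot|_H$. If all of them were within $\gamma/4$ of $\mathcal A$, then $\mathcal A$ would contain $2^d$ points that are $\gamma/2$-separated and have diameter at most $2$. Comparing volumes modulo the kernel of the seminorm would give $2^d\le(9/\gamma)^{w+1}$.

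So for some $d=O((w+1)\ell)$, one mean $m$ is farther than $\gamma/4$ from $\mathcal A$. By the Hahn–Banach theorem there is a linear $g$, constant on $\mathcal A$, with $|g|\le|\cdot|_H$ and $g(m-x_t)\le-\gamma/4$. Conditioning as in (5) makes $g(x-x_t)\le-\gamma/8$ on the support. The total cost is $O((w+1)\ell^2)$.

For each $j$ with $d_j:=\operatorname{dist}_H(x_j-x_t,F)>0$, write $x_j-x_t\in F+d_ju_j$ with $|u_j|_H=1$. Run exponential weights over these indices for $R=\lceil2\ell/\eta^2\rceil$ rounds. In round $s$, let $\bar u$ be the weighted mean of the $u_j$, or $0$ if there are none. Apply the preceding construction to $\mathcal A=x_t+F+\mathbb R\bar u$, obtaining $g_s$, and give index $j$ the gain $g_s(u_j)\in[-1,1]$.

The weighted gain is always zero. The standard regret bound (Freund and Schapire, 1997; Cesa-Bianchi and Lugosi, 2006, Theorem 2.2) therefore gives $\sum_sg_s(u_j)\le\sqrt{2R\ell}\le\eta R$ for every $j$. Take $g$ to be the average of the $g_s$. $\square$

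### 4.3. Proof of Proposition 4

We act as the opponent in Lemma 5. Each cut will be the sum of a term from Lemma 7 and a correction that absorbs its remaining slope. Put

$$\eta=A^{-5/4},\qquad\tau=\gamma/(100N_0),\qquad\operatorname{dist}_t=\operatorname{dist}_{H_t}.$$

Let $w_1=O(\ell^2)$ and $\Lambda=\exp(O(\sqrt\ell))$ be the dimension bound and the right-hand side in Lemma 6 for $n=2T$. Let $w=w_1+\ell+2$.

**Step 1: the correction.** We define numbers $v_t$ recursively. For a probability vector $\lambda=(\lambda_0,\dots,\lambda_{t-1})$, let

$$e(\lambda)=x_t-\lambda_0m_t-\sum_{1\le j<t}\lambda_jx_j,$$

$$J(\lambda,F)=\|e(\lambda)\|+\sum_{1\le j<t}\lambda_j\big(v_j-2\eta\operatorname{dist}_t(x_j-x_t,F)\big),$$

$$v_t=\min_\lambda\ \sup_{\dim F\le w}J(\lambda,F)-\tau. \tag{6}$$

The minimum exists by lower semicontinuity. We claim that there are a cut $\varphi_t$ and a subspace $F_t$ of dimension $O(w\ell)$ with

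$$\varphi_t(m_t)\le0,\qquad\varphi_t(x_t)=v_t,\qquad\varphi_t(x_j)\le v_j-\eta\operatorname{dist}_t(x_j-x_t,F_t)\quad(j<t). \tag{7}$$

By compactness of the simplex, finitely many subspaces satisfy $\max_FJ(\lambda,F)>v_t$ for all $\lambda$. Since $J$ is convex in $\lambda$, the minimax theorem gives a distribution on them with $\mathbb E_FJ(\lambda,F)\ge v_t$ for all $\lambda$. Let $F_t$ be the sum of $\lceil\log_2T\rceil+1$ independent samples. By Markov's inequality and a union bound, some outcome satisfies

$$\operatorname{dist}_t(x_j-x_t,F_t)\le2\,\mathbb E_F\operatorname{dist}_t(x_j-x_t,F)\quad\text{for all }j<t.$$

With $b_j=v_j-\eta\operatorname{dist}_t(x_j-x_t,F_t)$, a second use of the minimax theorem yields

$$v_t\le\min_\lambda\Big[\|e(\lambda)\|+\sum_{j\ge1}\lambda_jb_j\Big]=\max_{g\in\mathbb B}\ \min\Big\{g(x_t-m_t),\ \min_{j<t}\big[b_j+g(x_t-x_j)\big]\Big\}.$$

For a maximizing $g$, the cut $\varphi_t(x)=v_t+g(x-x_t)$ satisfies (7).

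**Step 2: the corrections stay small.** We show that

$$v_t\ge-3\gamma/100. \tag{8}$$

Let $(\lambda_{uj})_j$ be the minimizer in (6) at time $u$, let $e_u$ be its residual, and put

$$\rho_u=\inf_{\dim F\le w}\sum_{1\le j<u}\lambda_{uj}\operatorname{dist}_u(x_j-x_u,F).$$

Consider the walk that moves from $u$ to an earlier index $j$ with probability $\lambda_{uj}$ and stops with probability $\lambda_{u0}$. Let $G(j,u)$ be the probability that it visits $u$ when started at $j$. Unrolling the definitions gives

$$x_j=\sum_uG(j,u)(e_u+\lambda_{u0}m_u),\qquad v_t=\sum_uG(t,u)\big(\|e_u\|-2\eta\rho_u-\tau\big). \tag{9}$$

To obtain a martingale in a simplex, we apply a Doob transform. Set

$$\beta_u=\|e_u\|+\Delta\lambda_{u0}+\tau,\qquad s_j=\sum_uG(j,u)\beta_u.$$

Then $s_u=\beta_u+\sum_{j\ge1}\lambda_{uj}s_j$. The transformed walk moves from $u$ to $j$ with probability $P_{uj}=\lambda_{uj}s_j/s_u$ and stops with probability $\beta_u/s_u$. Started at $j$, it visits $u$ with probability $G(j,u)s_u/s_j$ and stops at $u$ with probability $z_j(u)=G(j,u)\beta_u/s_j$.

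Start this walk at $t$, and give each stopping index its own absorbing state. The conditional law of the stopping index is then a martingale to which Lemma 6 applies. Dropping the stopping transitions from that lemma's sum gives

$$\sum_u\frac{G(t,u)s_u}{s_t}\,\tilde\rho_u\le\Lambda,\qquad\tilde\rho_u:=\inf_{\dim F'\le w_1}\sum_{1\le j<u}P_{uj}\operatorname{dist}_{\ell_1}(z_j-z_u,F'). \tag{10}$$

Next we compare $\rho_u$ with $\tilde\rho_u$. Let $F^0$ be the subspace from Lemma 5(b) in round $u$. For $k<u$, choose $\bar m_k\in F^0$ with $|m_k-\bar m_k|_{H_u}\le\Delta$. The linear map

$$\Psi z=\sum_{k<u}z(k)\,\frac{e_k+\lambda_{k0}(m_k-\bar m_k)}{\beta_k}$$

satisfies $|\Psi z|_{H_u}\le\|z\|_1$. By (9), $x_j-s_j\Psi z_j\in F^0$ for all $j<u$. Given $F'$, the subspace $F=\Psi(F'+\mathbb Rz_u)+F^0+\mathbb Rx_u$ has dimension at most $w$, and

$$\operatorname{dist}_u(x_j-x_u,F)\le s_j\operatorname{dist}_{\ell_1}(z_j-z_u,F').$$

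Hence $\rho_u\le s_u\tilde\rho_u$. By (10) and the identity $\sum_uG(t,u)\lambda_{u0}=1$,

$$\sum_uG(t,u)\rho_u\le\Lambda s_t\le\Lambda\Big(\sum_uG(t,u)\|e_u\|+\Delta+T\tau\Big).$$

For large $\ell_0$ we have $2\eta\Lambda\le1$ and

$$2\eta\Lambda\Delta\le20\Lambda A^{-1/4}e^{2\ell^{2/3}}\gamma\le\gamma/100.$$

Substituting into (9) gives $v_t\ge-2T\tau-\gamma/100$, which proves (8).

**Step 3: the cut.** Condition $\pi_t$ on $S_t\cap\{\varphi_t\le\tau\}$. Since $\log(1/\tau)=O(\ell)$, this event has mass at least $\tau/4$ by (5), (7) and Lemma 5(c). Then apply Lemma 7 with $F=F_t$, obtaining $g_t$ and our reply. The total cost is $O(\ell^6A^{5/2})$, which is at most $W$, so the reply is legal. Define

$$c_t(x)=\tfrac12\big(\varphi_t(x)-\tau+g_t(x-x_t)+\gamma/8\big).$$

This cut is nonpositive on the support of the reply, so every point in the final support is a solution. By (8),

$$c_t(x_t)=\tfrac12(v_t-\tau+\gamma/8)\ge\gamma/25\ge\delta_0/A.$$

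For $j<t$, (7) and Lemma 7 give $c_t(x_j)\le\frac12(v_j-\tau+\gamma/8)=c_j(x_j)$. $\square$

## 5. The Optimal Exponents

Define

$$\alpha=\limsup_{\delta\to0}\frac{\log(1+\operatorname{fat}(\delta))}{\log(1/\delta)}\in[0,\infty],\qquad\mathsf e_\nu=\sup\{s:\operatorname{Err}_\nu(T)=O(T^{-s})\}.$$

In this section, constants may depend on $\mathcal X$ and on the exponents. We set $1/\infty=0$.

**Theorem 8.** *If $\alpha\ge1$, then for every $\nu\in[0,1]$,*

$$\mathsf e_\nu=\nu+\frac{1+\nu}{\alpha}.$$

*In particular, $\mathsf e_1=1+2\mathsf e_0$. The condition $\alpha\ge1$ holds whenever $\mathcal X$ is not compact.*

*Proof.* Let $0<\beta<\alpha$. Along a sequence $\delta_0\to0$, Theorem 3 applies with $N_0=\lfloor\delta_0^{-\beta}\rfloor$ and $A=\delta_0^{-o(1)}$. It gives $\operatorname{Err}_\nu(T)\ge T^{-\nu-(1+\nu)/\beta-o(1)}$ for arbitrarily large $T$. Hence $\mathsf e_\nu\le\nu+(1+\nu)/\alpha$.

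For the reverse inequality, first let $1\le\alpha<\beta<\infty$. Then $\operatorname{fat}(r)=O(r^{-\beta})$, and Lemma 1 gives $M(\delta)=O(\delta^{-\beta}\log(1/\delta))$. Theorem 2 gives $\operatorname{Err}_\nu(T)\le T^{-\nu-(1+\nu)/\beta+o(1)}$. If $\alpha=\infty$, use Theorem 2 with $\delta=2$.

Finally, suppose that $\mathcal X$ is not compact, and fix $x_0\in\mathcal X$. Since $\mathcal X$ is not totally bounded, there are $\rho>0$ and $d_1,d_2,\ldots\in\mathcal X-x_0$, each at distance at least $\rho$ from the span of its predecessors. Choose $g_i\in\mathbb B$ that vanishes on $d_1,\dots,d_{i-1}$ and has $g_i(d_i)\ge\rho$. The points $x_0+\frac1k\sum_{i\le k}\sigma_id_i$ with $\sigma\in\{0,1\}^k$ lie in $\mathcal X$. Testing $g_k,\dots,g_1$ in this order shows that $\operatorname{fat}(\rho/k)\ge k$. Thus $\alpha\ge1$. $\square$

**Remark 1.** An infinite-dimensional Hilbert ball has $\alpha=2$, which recovers the classical exponents $1/2$ and $2$. For the nondecreasing functions from $[0,1]$ to $[0,1]$ in the supremum norm, threshold functions give $\alpha=\infty$. There, no deterministic method improves on the exponent $1$ of the conditional gradient method for smooth objectives.

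**Remark 2.** Lemma 1 and Theorems 2 and 3 also apply to compact and finite-dimensional sets, and their constants do not depend on the dimension. Non-compactness is used only to obtain $\alpha\ge1$, which keeps the coarse scales in Lemma 1 from raising the exponent.

## 6. Conclusions

On every bounded closed convex set that is not compact, averaging the corrected predictions of an online learner attains the best deterministic exponent for each Hölder class, in any norm. Our results do not cover randomized methods or the cost of computing the learner's predictions. They also leave open the exact exponents for compact sets with $\alpha<1$, and whether the factor $A$ can be made polylogarithmic.

## A. Proof of Lemma 1

If $\mathcal X$ were not weakly compact, James (1964) would provide $\theta>0$, points $x_j\in\mathcal X$ and functionals $g_i\in\mathbb B$ with $g_i(x_j)\ge\theta$ for $i\le j$ and $g_i(x_j)=0$ for $i>j$. Binary search over the index would give $\operatorname{fat}(\theta)=\infty$. So $\mathcal X$ is weakly compact.

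Suppose that $M(\delta)\ge T$. Call a list of $T$ cuts *winning* if it has a solution. Call a shorter list winning if, for each $x\in\mathcal X$, some cut with $c(x)\ge\delta$ extends it to a winning list. The empty list is winning.

At a winning list of length less than $T$, weak compactness gives finitely many winning extensions whose maximum exceeds $3\delta/4$ on $\mathcal X$. By separation, some distribution on them has $\mathbb E\,c(x)\ge3\delta/4$ for all $x\in\mathcal X$. Draw $c_t$ and $c_t'$ independently from this distribution, and extend the list by $c_t$.

Let $x^*$ be a solution chosen as a function of $c_1,\dots,c_T$. Conditioning on these cuts gives $\mathbb E\sum_tc_t'(x^*)\ge3\delta T/4$. Each $c'_t$ has a solution, so $c_t'\le1$ on $\mathcal X$, and $c_t'\le\delta/2+\sum_rr\,\mathbb I\{c'_t\ge r\}$ there. Therefore

$$\delta T/4\le\sum_rr\,\mathbb EY_r,\qquad Y_r=\#\{t:c_t'(x^*)\ge r\}. \tag{11}$$

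We bound $Y_r$ with the expert construction of Ben-David et al. (2009). Present the $2T$ cuts in order, with each pair shuffled by a fair coin. An expert maintains a set $V$, initially $\mathcal X$. It labels a cut $c$ *high* if $V\cap\{c\ge r\}$ has larger $\operatorname{fat}(r;\cdot)$ than $V\cap\{c\le0\}$, and *low* otherwise. At a prescribed set of at most $\operatorname{fat}(r)$ positions, it outputs the opposite label instead and restricts $V$ to that side. There are at most $(2T+1)^{\operatorname{fat}(r)}$ experts.

By (3), some expert labels every cut with $c(x^*)\notin(0,r)$ correctly. That expert labels all $c_t$ low and at least $Y_r$ of the $c'_t$ high.

Now fix an expert. Given the past and the shuffled pair, each member of the pair is equally likely to be $c_t$. So the expert labels all $c_t$ low and at least $k$ of the $c'_t$ high with probability at most $2^{-k}$. A union bound gives $\mathbb EY_r\le\operatorname{fat}(r)\log_2(2T+1)+2$. With (11), this contradicts the hypothesis on $T$. $\square$

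## B. Proof of Lemma 5

Let $q=\lceil4\log(2/p)\rceil+1$.

**Lemma 9.** *(i) Take a complete binary tree of depth $d$, where $4\le d\le N_0$, with functionals from $H$ at its nodes and measures at its leaves. Suppose that each node separates the supports in its two subtrees by $\delta$. Then the average of the leaf measures is $(d/2,\delta)$-spread for $H$.*

*(ii) Let $n$ be an integer with $2\le n\le N_0/2$. If $\mu$ is $((q-1)n,\delta)$-spread for $H\subset H_1+H_2$, then some measure of cost at most $(q-1)n$ from $\mu$ is $(n,\delta/2)$-spread for $H_1$ or for $H_2$.*

*Proof.* (i) A measure of cost at most $d/2$ gives each leaf mass at most $e^{d/2}2^{-d}<1/2$. Follow the heavier child from the root. If every lighter child had mass less than $p$, the final leaf would have mass greater than $1-dp\ge1/2$. So some node splits the measure.

(ii) If $h_1+h_2$ $\delta$-splits a measure, then one of $h_1,h_2$ has its lower and upper $p/2$-quantiles at least $\delta/2$ apart. Conditioning on these two tails repeatedly builds a tree of depth $4n$, at cost at most $(q-1)n$. Color each node by the class used there.

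A two-colored complete binary tree of depth $d_1+d_2$ contains an embedded complete subtree of depth $d_1$ in the first color or of depth $d_2$ in the second (cf. Alon et al., 2019). This follows by induction: lower by one the target depth for the root's color, and apply the claim to both children. Apply (i) to a monochromatic subtree of depth $2n$. $\square$

**Choice of scale.** Let $D=\exp(\ell^{3/4})$, and take the least $k\ge0$ with $\operatorname{fat}(A^{k+1}\delta_0)<N_0/D^{k+1}$. Put $\delta=A^k\delta_0$ and $N=\lceil N_0/D^k\rceil$. Then $\operatorname{fat}(\delta)\ge N$, so $\delta\le1$ and $k\le\ell^{1/8}$. Hence

$$N_0/A\le N\le\operatorname{fat}(\delta),\qquad\operatorname{fat}(A\delta)<N/D. \tag{12}$$

Set

$$r=\min\{1,2A\delta\},\quad b=\lceil e^{\ell^{1/3}}\rceil,\quad\kappa=e^{\ell^{2/3}},\quad K=(5N/r)^\kappa,\quad\theta=\big(r/(NK)\big)^2,\quad n_i=2W(bq)^i.$$

**Cleaning.** Call a measure with mean $m$ *calm* if

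$$\mathbb E\big(|g(x-m)|-r\big)_+\le\theta\quad\text{for all }g\in\mathbb B.$$

This is an analogue of the good sets of Malliaris and Shelah (2014).

If a measure is not calm, then $r=2A\delta<1$, and some $g\in\mathbb B$ has $g(x-m)\ge r$ with probability at least $\theta/2$. By (5), $g(x-m)\le r/2$ also has probability at least $\theta/2$. By (3), conditioning on one of these two events lowers $\operatorname{fat}(A\delta;\cdot)$ of the support. We call this a *cleaning step*. It costs at most $\log(2/\theta)=O(\kappa\ell)$. Supports never grow, so by (12) there are fewer than $N/D$ cleaning steps in total.

**The recursive strategy.** We allow two kinds of rounds. An *active* round is a presentation and a reply, as in Lemma 5. An *idle* round consists of $\lfloor W/\log(2/\theta)\rfloor$ cleaning steps.

**Lemma 10.** *Let $i,j\ge0$ be integers with $n_i\le N/2$, and let $\gamma>0$. Suppose that $\mu$ is $(n_i,4^i\gamma)$-spread for a class $H\subset\mathbb B$ with $\log|H|\le\kappa^j$. Then there is a strategy that lasts between $b^{i-j}$ and $b^i$ rounds, in which all measures, including the replies, have cost at most $n_i$ from $\mu$. In each active round:*

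- *the presented measure is calm and is $(W,\gamma)$-spread for a finite class $H'\subset\operatorname{absconv}H$;*
- *the means of the earlier active rounds form at most $i$ groups, each of $|\cdot|_{H'}$-diameter at most $5r$;*
- *the presented set has mass at least $1-i\sqrt\theta$.*

*Proof.* We use induction on $i$. For $i=0$, clean until the measure is calm or an idle round is complete. This costs at most $W$. In the first case, present the measure with the class $H$ and the set $\mathcal X$.

Let $i\ge1$. Suppose first that $j\ge1$ and that the following holds:

$(*)$ Some measure of cost at most $n_i-n_{i-1}$ from $\mu$ is $(n_{i-1},4^{i-1}\gamma)$-spread for a class $H_1\subset\operatorname{absconv}H$ with $\log|H_1|\le\kappa^{j-1}$.

Then move to that measure and use the strategy for $(i-1,j-1)$.

In the remaining case we play $b$ phases, each using a strategy for $(i-1,j)$. Before describing the phases, we add a restriction to every active round. Its purpose is to limit how the members of $H$ can vary along the means.

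*Each functional jumps rarely.* Number the active rounds of all phases consecutively, with means $m_1,m_2,\dots$. There are at most $b^i\le N$ of them. Every $h\in H$ is *recorded* in round $1$. In a round $k>1$, it *jumps*, and is recorded again, if $|h(m_k-m_{k'})|>2r$, where $k'$ is its last recorded round. Let $J_k(h)$ be its number of jumps up to round $k$. With sums over the functionals recorded in round $k$, put

$$\omega_k=\sum_hK^{J_k(h)},\qquad\Phi_k(x)=\sum_hK^{J_k(h)}\big(|h(x-m_k)|-r\big)_+.$$

Intersect the set presented in round $k$ with $\{\Phi_k\le\sqrt\theta\,\omega_k\}$. By calmness, this removes mass at most $\sqrt\theta$. Since $\Phi_k$ is convex, all later means satisfy the same inequality.

A functional that jumps in round $k$ contributes at least $rK^{J_k(h)-1}$ to $\Phi_{k'}(m_k)$. So for $k>1$,

$$\omega_k\le\frac Kr\sum_{k'<k}\Phi_{k'}(m_k)\le\frac{K\sqrt\theta}{r}\sum_{k'<k}\omega_{k'}\le\max_{k'<k}\omega_{k'}.$$

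As $\omega_1=|H|$, every $h$ jumps at most $\log|H|/\log K$ times.

*A phase.* At the start of a phase, define the *type* of $h$ as the list of rounds $k$ in which it has jumped, together with the integers $\lfloor h(m_k-m_1)/r\rfloor$. The number of types is at most

$$(5N/r)^{\log|H|/\log K}=|H|^{1/\kappa}.$$

Choose one representative of each type that occurs, using $0$ for the empty type. Write $\tilde h$ for the representative of the type of $h$, and let

$$H_1=\{\tilde h:h\in H\},\qquad H_2=\{(h-\tilde h)/2:h\in H\}.$$

For every mean $m_k$ from an earlier phase,

$$|(h-\tilde h)(m_k-m_1)|\le2r+2r+r=5r.$$

These means therefore form a single group of $|\cdot|_{H_2}$-diameter at most $5r$.

Each phase will cost at most $qn_{i-1}=n_i/b$, so the current measure is still $(qn_{i-1},4^i\gamma)$-spread for $H\subset H_1+2H_2$. By Lemma 9(ii), at cost at most $(q-1)n_{i-1}$ we reach a measure that is $(n_{i-1},4^{i-1}\gamma)$-spread for $H_1$ or for $H_2$.

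The first alternative is impossible. If $j\ge1$, it would give $(*)$. If $j=0$, then $|H|<K$, so no functional jumps and $H_1=\{0\}$.

We may thus run the strategy for $(i-1,j)$ with the class $H_2$, at a further cost of at most $n_{i-1}$. Its presented classes lie in $\operatorname{absconv}H_2$. The earlier phases therefore contribute one group of means, and the current phase contributes at most $i-1$. Together, the $b$ phases last between $b^{i-j}$ and $b^i$ rounds. $\square$

**Completion of the proof.** By (12), $N\ge A^4\ge4W$. By Lemma 9(i), the uniform measure on the leaves of a $\delta$-shattered tree of depth $N$ is $(N/2,\delta)$-spread for a class $H$ with $\log|H|\le N$. Apply Lemma 10 with the largest $i$ such that $n_i\le N/2$, and with

$$j=\lceil\ell^{1/3}\rceil,\qquad\gamma=4^{-i}\delta,\qquad\Delta=5r.$$

Since $i\le\ell^{2/3}$, the stated bounds on $\gamma$ and $\Delta$ hold. Property (a) is immediate. Property (b) holds for the span of one point from each group, and (c) follows from $\sqrt\theta\le e^{-\kappa}$.

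By maximality of $i$, there are at least $N/(W\Gamma)$ rounds, where

$$\Gamma=4b^{j+1}q^{i+1}=\exp\big(O(\ell^{2/3}\log\ell)\big).$$

Only $O(\kappa\ell N/(DW))$ rounds are idle, which is at most $N/(2W\Gamma)$ for large $\ell_0$. Hence at least $N/(2W\Gamma)\ge N_0/A^5$ rounds are active. $\square$

## C. Proof of Lemma 6

We begin with the Euclidean case. As in the partial coloring method (Giannopoulos, 1997), the proof exploits convex sets whose Gaussian measure is not too small.

**Lemma 11.** *Let $U_k=u_k(V_k)$ be a martingale in a Euclidean ball of radius $R$ about the origin, where the Markov chain has at most $S\ge2$ pairs (time, state). There are subspaces $F_k(V_k)$ of dimension $O(\log S)$ with*

$$\mathbb E\sum_k\operatorname{dist}_2(U_{k+1}-U_k,F_k(V_k))=O(R\sqrt{\log S}).$$

*Proof.* Assume that $R=1$. List the pairs in order of decreasing time, let $y_1,y_2,\dots$ be the corresponding values of the martingale, and put $\hat y_s=(y_s,1)$. For a standard Gaussian vector $\xi$, choose numbers $a_s$ successively so that each convex set

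$$\mathcal K_s=\{\xi:\langle\xi,\hat y_s\rangle>a_s,\ \ \langle\xi,\hat y_j\rangle\le a_j\text{ for all }j<s\}$$

has probability $1/(2S)$. This is possible by continuity. These sets have total probability at most $1/2$, so $a_s\ge0$. The Gaussian tail bound gives $a_s\le2\sqrt{\log(2S)}$.

Conditioned on $\mathcal K_s$, the vector $\xi$ is log-concave. Let $g_s$ be its mean and $\sigma_1,\sigma_2,\dots$ its covariance eigenvalues. Its relative entropy with respect to the standard Gaussian is $\log(2S)$. Since Gaussians maximize entropy for a given covariance,

$$\tfrac12\sum_i(\sigma_i-1-\log\sigma_i)\le\log(2S).$$

So only $O(\log S)$ eigenvalues are less than $1/2$. Let $F_s$ be the span of their eigenvectors, with the last coordinate deleted.

Every log-concave real random variable $X$ satisfies $\mathbb E(X-\mathbb EX)_+\ge c\sqrt{\operatorname{Var}X}$ for an absolute $c>0$, by the moment comparison of Borell (1974). On $\mathcal K_s$ we have $\langle\xi,\hat y_j-\hat y_s\rangle\le a_j-a_s$ for $j<s$. It follows that

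$$a_j-a_s\ge\langle g_s,\hat y_j-\hat y_s\rangle+\frac c{\sqrt2}\operatorname{dist}_2(y_j-y_s,F_s).$$

Apply this to each transition of the chain and take expectations. The linear terms vanish and the left-hand sides telescope. $\square$

*Proof of Lemma 6.* Extend the martingale by constant steps so that its length is $2^h<2n$, and let $K=e^{\sqrt h}$.

**Decomposition.** To each dyadic time interval $I=[a,b]$ we attach a nonnegative vector-valued martingale $Z^I$ on $I$, starting with $Z^{[0,2^h]}=Z$. Split its final value coordinatewise:

$$R^I_b(y)=Z^I_b(y)\,\mathbb I\{Z_b^I(y)>KZ^I_a(y)\},\qquad U_b^I=Z_b^I-R_b^I.$$

Extend $R^I$ and $U^I$ to $I$ by conditional expectation. For each half $J$ of $I$, let $Z^J$ be the restriction of $R^I$ to $J$. By induction and the Markov property, once the path up to time $a$ is fixed, $Z^I$, $U^I$ and $R^I$ are functions of the current time and state. Put $m_I=\mathbb E\|Z^I_a\|_1$.

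Fix the path up to time $a$. On the support of $Z_a^I$, use the Euclidean norm

$$|x|^2=\|Z^I_a\|_1\sum_y\frac{x(y)^2}{Z^I_a(y)}.$$

It dominates $\|x\|_1^2$ by the Cauchy–Schwarz inequality. Since $0\le U^I_k\le KZ_a^I$, we have $|U_k^I|\le K\|Z_a^I\|_1$. Lemma 11 thus gives predictable subspaces of dimension $O(h)$ from which the increments of $U^I$ have expected total $\ell_1$-distance $O(K\sqrt h\,m_I)$.

The increment $Z_{k+1}-Z_k$ is the sum of the increments of $U^I$ over the $h+1$ dyadic intervals containing $[k,k+1]$, plus the increment of $R^{[k,k+1]}$. The last term has expected $\ell_1$-norm at most $2m_{[k,k+1]}$. Adding the subspaces gives dimension $O(h^2)$ and expected total distance

$$O(K\sqrt h)\sum_Im_I. \tag{13}$$

These subspaces may depend on the whole past. By the Markov property, we can replace them at each time and state by the best of the finitely many that occur there.

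**Total mass.** Define

$$S_I=\mathbb E\sum_yZ_b^I(y)\log\frac{Z_b^I(y)}{Z_a^I(y)}\ge0.$$

For a fixed martingale, this quantity is additive over adjacent time intervals. Let $m'_I$ and $S'_I$ be defined like $m_I$ and $S_I$, with $R^I$ in place of $Z^I$. We omit the superscript $I$. Since $z\log(z/z')\ge-z'/e$,

$$m_I'\log K\le\mathbb E\sum_yR_b(y)\log\frac{Z_b(y)}{Z_a(y)}\le S_I+m_I/e.$$

The same scalar inequality and the martingale property give

$$S_I'=\mathbb E\sum_yR_b(y)\log\frac{Z_b(y)}{Z_a(y)}+\mathbb E\sum_yR_a(y)\log\frac{Z_a(y)}{R_a(y)}\le S_I+m_I.$$

Summing over the two halves $J$ of $I$, we obtain

$$\sum_J(S_J+m_J)=S'_I+2m'_I\le\Big(1+\frac2{\log K}\Big)(S_I+m_I).$$

For the full interval, $S_I+m_I\le\log n+1$. At every dyadic level, the masses therefore sum to at most $(1+\log n)e^{2\sqrt h}$. Substituting into (13) gives the bound $O(h^{5/2})e^{3\sqrt h}=\exp(O(\sqrt{\log n}))$. $\square$
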